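# On the Price of Nonsmooth Losses in SQRT-Lasso Type Optimization: Worry Only About Polyhedral Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal algorithms solve SQRT-Lasso quickly when they stay away from the kink of its loss. We ask what happens when the solution lies on the kinks, as it does for LAD-Lasso and basis pursuit. For Gaussian designs, with a loss and a penalty that are sums of Euclidean norms, we prove a dichotomy.

Suppose that all nonzero blocks at the optimum are scalars and that the solution has $k$ nonzero entries. Then every algorithm based on matrix-vector products needs about $0.99k$ products to reach an error of order $\sigma/n$, and $k-4$ products to reach order $\sigma/(nk^2)$. Here $n$ is the sample size and $\sigma$ is the noise level. Suppose instead that larger blocks carry any fixed share of the optimal value, and that the dimension is proportional to $n$. Then a standard primal-dual algorithm converges globally at a dimension-free linear rate.

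For SQRT-Lasso this gives a sharp computational transition. Above a critical regularization level, $O(\log(1/\varepsilon))$ products suffice. Below it, no algorithm reaches high accuracy while saving more than four of the $n$ products that reveal the whole design.

## 1 Introduction

Regularized estimators are defined by problems of the form
$$\min_\theta\ \mathcal L(\theta)+\mathcal R(\theta).$$
The loss $\mathcal L$ is often nonsmooth on purpose, either for robustness or to make tuning independent of the noise level. Li et al. (2016) argued that this choice can be computationally free. Their example is the square-root (SQRT) Lasso of Belloni et al. (2011). In the sparse regime, they proved that proximal algorithms started near the truth avoid the kink of the loss and converge as they would for Lasso. This paper locates the end of that free lunch.

**SQRT-Lasso Type Problems.** Let
$$y=X\theta^*+\epsilon,$$
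where $X\in\mathbb R^{n\times d}$ has independent $N(0,\Sigma)$ rows and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$. For a partition $\mathcal G$ of the coordinates into blocks $G$ of sizes $n_G$, put $\|x\|_{\mathcal G}=\sum_{G}\sqrt{n_G}\,\|x_G\|_2$. Given $\lambda>0$ and partitions $\mathcal I$ of $[n]$ and $\mathcal J$ of $[d]$, we study
$$\bar\theta=\operatorname*{argmin}_\theta\ \mathcal F(\theta),\qquad \mathcal F(\theta)=\frac1n\|y-X\theta\|_{\mathcal I}+\lambda\|\theta\|_{\mathcal J}.\tag{1}$$
When $\mathcal J$ consists of singletons, the penalty is the $\ell_1$ norm. One loss block then gives SQRT-Lasso, and singleton loss blocks give LAD-Lasso (Wang, 2013). Other partitions give group penalties and sum-of-norms losses. With one loss block, $d>n$ and small $\lambda$, problem (1) is basis pursuit.

**Existing Guarantees.** Many dimension-free linear rates hold only up to the statistical error (Agarwal et al., 2012; Oymak et al., 2018). For nonsmooth sample averages with $d\ll n$, subgradient methods get below the sampling error in $O(\log n)$ steps (Chen et al., 2026). For high accuracy on planted Gaussian linear programs of proportional dimensions, Xiong (2025) proves a bound of $\tilde O(n^{2.5})+O(n\log(1/\varepsilon))$ primal-dual iterations. These results do not say whether a polynomial cost is necessary.

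**Existing Lower Bounds.** Lower bounds for nonsmooth problems usually rely on specially built instances (Ouyang and Xu, 2021). The average-case bounds of Celentano et al. (2020) concern the estimation of $\theta^*$ by a restricted class of methods. The closest results concern linear systems (Braverman et al., 2020; Dereziński et al., 2026a). In particular, Dereziński et al. (2026b) show that a square Gaussian system needs $\Omega(n)$ products. This does not apply to (1). The square submatrix that matters there is selected by the optimization from exponentially many candidates, and it depends on $y$.

**Our Motivations.** Avoiding kinks cannot explain the cost of (1) in general, because many of its solutions have many zero residuals. One might expect all such solutions to be expensive. One might also expect linear programs to be the easiest among them, since they always satisfy an error bound. Both expectations are wrong.

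**Our Contributions.** We show that the cost is decided by the blocks of size at least two that are nonzero at the optimum.

- If there are none, an algorithm must spend about one product per selected variable (Theorem 1). This holds for all randomized adaptive algorithms, in both the sparse and the proportional regime.
- If they carry a fixed share of the objective and $d\asymp n$, convergence is linear and dimension-free, however many kinks are active (Theorem 2).
- SQRT-Lasso passes from one case to the other at a sharp value $\lambda_c$ (Theorem 3).

Table 1: Products needed for a small inverse-polynomial error. The first four rows assume $d/n$ is bounded and bounded away from one from above, so that $d>n$.

| Problem | Products | Result |
|---|---|---|
| SQRT-Lasso, $\lambda>\lambda_c$ | $O(\log n)$ | Theorem 3 |
| SQRT-Lasso, $\lambda<\lambda_c$ | between $n-4$ and $n$ | Theorem 3 |
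| Basis pursuit | between $n-4$ and $n$ | Corollary 1 |
| Basis pursuit with groups of size two | $O(\log n)$ | Corollary 1 |
| LAD-Lasso selecting $k$ variables | at least $k-4$ | Theorem 1 |

**Hardness of Analysis.** Both directions need the law of $X$ given the solution. We obtain it from a Kac–Rice formula for the nonsmooth optimality system. Such formulas were applied to smooth empirical risks by Maillard et al. (2020) and Asgari et al. (2025). Determinant weights on optimal bases go back to the probabilistic analysis of the simplex method (Borgwardt, 1987; Spielman and Teng, 2004).

For the lower bound, we give the algorithm the exact solution of a nearby problem. We then compare two estimates of the probability that the optimal basis is almost singular. For the upper bound, we show that the dimension inequalities behind primal and dual nondegeneracy (compare Alizadeh et al., 1997; Pataki, 1998) hold with slack proportional to $n$.

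**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms. The maps $P_V$ and $P_V^\perp$ project onto a subspace $V$, or the span of a vector, and onto its complement. We identify $\mathbb R^T$ with the vectors supported on $T$. Throughout, $M\ge2$ is fixed and the eigenvalues of $\Sigma$ lie in $[1/M,M]$. Positive constants $c,C$ may change between lines and depend only on $M$ and on parameters declared fixed. "W.h.p." means with probability at least $1-Ce^{-cn}$.

## 2 Algorithm

### 2.1 Matrix-Vector Algorithms

An *algorithm with $Q$ products* receives $y$, requests $Q$ products of the form $Xv$ or $X^\top v$, and returns $\hat\theta$. Requests may be randomized and adaptive, and all other computation is free. The algorithm may know $\Sigma,\sigma,\lambda$ and even $\theta^*$.

This covers gradient, subgradient, primal-dual and message passing methods. It also covers Newton-type methods with iterative linear solvers. Note that $\min(n,d)$ products reveal $X$, and hence $\bar\theta$.

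### 2.2 Primal-Dual Proximal Algorithm

Let $\mathcal U=\{u:\|u_G\|\le\sqrt{n_G}\text{ for all }G\in\mathcal I\}$, so that $\|r\|_{\mathcal I}=\max_{u\in\mathcal U}\langle u,r\rangle$. We use the method of Chambolle and Pock (2011).

**Algorithm 1.** Set $\sigma_y=\|y\|/\sqrt n$, $\theta^{(0)}=0$ and $u^{(0)}=0$. Repeat
$$\theta^{(t+1)}=\operatorname{prox}_{\eta\sigma_y\lambda\|\cdot\|_{\mathcal J}}\Big(\theta^{(t)}+\frac{\eta\sigma_y}{n}X^\top u^{(t)}\Big),$$
$$u^{(t+1)}=\operatorname{proj}_{\mathcal U}\Big(u^{(t)}+\frac{\eta}{\sigma_y}\big(y-X(2\theta^{(t+1)}-\theta^{(t)})\big)\Big).$$

Each iteration uses two products. The step $\eta>0$ is any fixed constant with $\eta\|X\|\le\sqrt n/2$ w.h.p. For $d\le Mn$, one can take $\eta=1/(6M)$.

## 3 Theoretical Analysis

The following quantity separates the two cases.

**Definition 1.** The *curved part* $\mathcal F^{\sf curv}$ is the contribution to $\mathcal F(\bar\theta)$ of all blocks of $\mathcal I$ and $\mathcal J$ that have size at least two. The solution is *polyhedral* if $\mathcal F^{\sf curv}=0$.

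LAD-Lasso is always polyhedral. For SQRT-Lasso, $\mathcal F^{\sf curv}=\|y-X\bar\theta\|/\sqrt n$, which is the usual estimate of $\sigma$.

**Lemma 1.** Almost surely, $\bar\theta$ and the dual solution $\bar u\in\mathcal U$ are unique. Suppose the solution is polyhedral. Let $S$ be the support of $\bar\theta$ and $T$ the set of zero residuals. Then almost surely $|S|=|T|$ and $X_{TS}$ is invertible. Given the values of $\bar\theta$, $\bar u$, $y-X\bar\theta$ and $X^\top\bar u$, the pair $(X,\epsilon)$ has its Gaussian law conditioned on the corresponding linear equations and reweighted by $\det(X_{TS})^2$.

Appendix A contains the proof. Thus selection by the optimization changes the basis only through a few linear constraints and one determinant.

### 3.1 A Lower Bound for Polyhedral Solutions

**Theorem 1.** Let $\lambda\ge1/(M\sqrt n)$. Let $Q\ge0$, $m\ge1$ and $K\le\min(n,d)$ be integers with $K\log(ed/K)\le Mn$. Define the event
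$$\mathcal H=\big\{\mathcal F^{\sf curv}=0,\quad Q+m+4\le\|\bar\theta\|_0\le K,\quad\|\bar\theta-\theta^*\|\le M\sigma\big\}.$$
For every algorithm with $Q$ products and every $\varepsilon\in(0,1)$,
$$\mathbb P\Big(\mathcal H\ \text{ and }\ \|\hat\theta-\bar\theta\|\le\varepsilon\Big(\frac mK\Big)^2\frac\sigma n\Big)\le C\varepsilon^{1/4}+Ce^{-cn}.$$

The proof is in Appendices B and C. To read the bound, suppose the solution has about $k$ nonzero entries. An algorithm that saves a fixed fraction of $k$ products has error at least of order $\sigma/n$. One that saves only five products still has error at least of order $\sigma/(nk^2)$. This excludes every dimension-free linear rate.

### 3.2 Global Linear Convergence for Curved Solutions

**Theorem 2.** Suppose that $d/n$ and $\lambda\sqrt n$ lie in $[1/M,M]$, that $\|\theta^*\|\le M\sigma$, and that the blocks of $\mathcal J$ have size at most $M$. Fix $\delta>0$. W.h.p., either $\mathcal F^{\sf curv}<\delta\sigma$ or Algorithm 1 satisfies
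$$\|\theta^{(t)}-\bar\theta\|\le C\sigma e^{-ct}\qquad\text{for all }t\ge0.\tag{2}$$

The proof is in Appendices D and E. The theorem needs no sparsity of $\theta^*$ and no warm start. The loss partition is arbitrary, and every residual may vanish.

A dimension count explains the contrast. Stability of the primal solution requires one submatrix of $X$ to be injective, and stability of the dual solution requires another to be surjective. At a polyhedral solution they are the same square matrix. A nonzero block of size at least two has directions in which its norm is curved. These directions make the first submatrix tall and the second wide, and rectangular Gaussian matrices are well conditioned.

## 4 A Sharp Transition Along the Regularization Path

Pathwise schemes solve (1) for decreasing values of $\lambda$. When $d>n$, SQRT-Lasso eventually interpolates the data. This regime and its statistical behavior are known (Oymak et al., 2013; Li and Wei, 2021). We show that the computational cost jumps exponentially when it begins.

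**Theorem 3.** Consider SQRT-Lasso with $(1+1/M)n\le d\le Mn$ and $\|\theta^*\|\le M\sigma$. There is a deterministic $\lambda_c\asymp n^{-1/2}$ such that, for every fixed $\gamma\in(0,1/2)$, the following hold.

**(I)** If $(1+\gamma)\lambda_c\le\lambda\le\lambda_c/\gamma$, then Algorithm 1 satisfies (2) w.h.p.

**(II)** If $\lambda\le(1-\gamma)\lambda_c$, then every algorithm with $Q\le n-5$ products satisfies, for all $\varepsilon\in(0,1)$,
$$\mathbb P\Big(\|\hat\theta-\bar\theta\|\le\varepsilon\Big(1-\frac{Q+4}n\Big)^2\frac\sigma n\Big)\le C\varepsilon^{1/4}+Ce^{-cn}.\tag{3}$$

Appendix F contains the proof. Part (II) counts all products made along the path, so warm starts cannot carry fast convergence past $\lambda_c$.

## 5 Extension to Basis Pursuit and LAD-Lasso

**Extension to Basis Pursuit.** Pairing the coordinates turns basis pursuit from a linear program into a second-order cone program. On the same data, this makes it exponentially cheaper.

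**Corollary 1.** Let $d$ and $\theta^*$ be as in Theorem 3, and let $\bar\theta$ minimize $\|\theta\|_{\mathcal J}$ subject to $X\theta=y$. If all blocks are singletons, then (3) holds. If all blocks have size between $2$ and $M$, then Algorithm 1 satisfies (2) w.h.p. when run with one loss block and $\lambda=c/\sqrt n$.

This is also proved in Appendix F.

**Extension to LAD-Lasso.** In the sparse regime studied by Li et al. (2016), the free lunch does not extend to the absolute loss.

**Corollary 2.** Let $s\ge16$, $s\log d\le Mn$, $\lambda\ge1/(M\sqrt n)$ and $n\ge C$. Suppose that, with probability at least $0.99$, LAD-Lasso selects between $s$ and $Ms$ variables and has $\|\bar\theta-\theta^*\|\le M\sigma$. Then every algorithm with at most $s/2$ products has $\|\hat\theta-\bar\theta\|\ge c\sigma/n$ with probability at least $0.9$.

*Proof.* Apply Theorem 1 with a larger $M$, a small constant $\varepsilon$, $m=\lfloor s/4\rfloor$ and $K=\min(\lfloor Ms\rfloor,n,d)$. Lemma 1 ensures $\|\bar\theta\|_0\le n$. ∎

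## 6 Discussion and Conclusions

On Gaussian data, active kinks need not slow a first-order method. The obstruction is the absence of curvature in both the loss and the penalty. In that case high accuracy costs as many products as reading the selected columns.

The lower bound concerns the computation of the estimator to an accuracy below its statistical error. It does not say that estimating $\theta^*$ is hard. It also counts products, so it is not a bound on running time when single entries of $X$ are cheap.

Three questions remain open. We do not know whether $\sigma/n$ is the largest error for which Theorem 1 holds. We do not quantify how the rate in Theorem 2 deteriorates as $\delta\to0$. Finally, our proofs use a Gaussian design with independent rows, which excludes multitask models that share one design.

## A Proof of Lemma 1

The appendices use Gaussian concentration, Sudakov's inequality and standard singular value bounds for Gaussian matrices (Vershynin, 2018). We may assume that $n$ is large.

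**Normalization.** Replace $X$ by $X\Sigma^{-1/2}/\sqrt n$, each parameter $\theta$ by $\sqrt n\,\Sigma^{1/2}\theta/\sigma$, and $(y,\epsilon)$ by $(y,\epsilon)/\sigma$. From now on $X$ has independent $N(0,1/n)$ entries and $\epsilon\sim N(0,I)$. The objective $n\mathcal F/\sigma$ becomes
$$L(y-X\theta)+R(\theta),\qquad L=\|\cdot\|_{\mathcal I},\quad R=\|W\cdot\|_{\mathcal J},\quad W=\lambda\sqrt n\,\Sigma^{-1/2}.$$

**The optimality system.** Let
$$\mathcal M=\{z=(\theta,s,r,u):s\in\partial R(\theta),\ u\in\partial L(r)\},\qquad\Phi(z)=(s-X^\top u,\ r+X\theta-y).$$
The zeros of $\Phi$ on $\mathcal M$ are the primal-dual solutions, and they form a nonempty convex set. At a zero, $\langle u,y\rangle=L(r)+R(\theta)>0$ when $y\ne0$. Hence $u\ne0$.

For $a,b>0$, use the coordinates
$$h=\theta+s/a,\qquad g=r+bu.$$
They give a bi-Lipschitz bijection from $\mathcal M$ to $\mathbb R^{d+n}$, inverted by $\theta=\operatorname{prox}_{R/a}(h)$ and $r=\operatorname{prox}_{bL}(g)$. The Jacobian $\nabla\Phi$ is taken in these coordinates.

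**Curvatures.** Write $|x|_G=\|x_G\|/\sqrt{n_G}$. A point $z$ gives two pairs $(x,q)$ with $q\in\partial\|x\|_{\mathcal G}$, namely $(r,u)$ and $(W\theta,W^{-1}s)$. Call a block *active* if $x_G\ne0$. For almost every $z$, all inactive blocks have $|q|_G<1$. We consider only such $z$, near which $\mathcal M$ is smooth.

On an active block, the Hessian of the norm has eigenvalue $0$ once and eigenvalue $1/|x|_G$ with multiplicity $n_G-1$. Assign the value $\infty$ to each inactive coordinate. This defines the *curvatures* $\kappa_i^L$ of $L$.

For $R$, pull the Hessian back by $W$ to the preimage of the active coordinates, and assign $\infty$ on the orthogonal complement. By Courant–Fischer, the resulting ordered curvatures $\kappa_j^R$ differ from those of $\|\cdot\|_{\mathcal J}$ by factors between $\|W^{-1}\|^{-2}$ and $\|W\|^2$.

In the corresponding orthonormal eigenbases, which do not depend on $a,b$, the maps $\partial\theta/\partial h$ and $b\,\partial u/\partial g$ are diagonal with entries
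$$\pi_j=\frac1{1+\kappa_j^R/a},\qquad\rho_i=\frac{b\kappa_i^L}{1+b\kappa_i^L}.$$
Therefore
$$\nabla\Phi=\operatorname{diag}\big(a(1-\pi),1-\rho\big)+\begin{pmatrix}0&-X^\top\\X&0\end{pmatrix}\operatorname{diag}(\pi,\rho/b).$$
Put $\pi(S)=\prod_{j\in S}\pi_j\prod_{j\notin S}(1-\pi_j)$, and define $\rho(T)$ likewise. Expanding in principal minors, with $X$ written in the eigenbases, gives
$$\det\nabla\Phi=\sum_kD_k,\qquad D_k=a^d(ab)^{-k}\sum_{|S|=|T|=k}\pi(S)\rho(T)\det(X_{TS})^2.\tag{4}$$

Each measure $D_k\,dh\,dg$ on $\mathcal M$ is independent of $(a,b)$. Indeed, changing $a$ to $a'$ multiplies $dh_j$ by $\pi_j+a(1-\pi_j)/a'$, and divides both $\pi_j$ and $a(1-\pi_j)$ by that number. The same calculation applies to $b$.

**Lemma 2.** For $u\ne0$, let $p(z)$ be the density of $\Phi(z)$ at zero, and let $\mathbb P_z$ be the Gaussian law of $(X,\epsilon)$ conditioned on $\Phi(z)=0$. Almost surely $\Phi$ has a unique zero $\bar z$. For measurable $\psi\ge0$,
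$$\mathbb E\,\psi(\bar z,X,\epsilon)=\int p(z)\,\mathbb E_z\big[\psi(z,X,\epsilon)\det\nabla\Phi(z)\big]\,dh\,dg.\tag{5}$$

*Proof.* Restrict to points whose first nonzero coordinate of $u$ is $u_i$, and fix all rows of $X$ except the $i$-th. The equation $\Phi(z)=0$ is equivalent to
$$X_{i*}^\top=\Big(s-\sum_{l\ne i}u_lX_{l*}^\top\Big)\big/u_i,\qquad\epsilon=r+X(\theta-\theta^*).$$
This defines a locally Lipschitz map $\Psi:z\mapsto(X_{i*},\epsilon)$ on $\{u_i\neq 0\}$. Implicit differentiation gives $|\det\nabla\Psi|=|u_i|^{-d}\det\nabla\Phi$.

The density of $(X_{i*},\epsilon)$ at $\Psi(z)$, multiplied by $|u_i|^{-d}$, is the conditional density of $\Phi(z)$ at zero. Apply the area formula to $\Psi$, average over the other rows, and sum over $i$. This yields (5) with the left side summed over all zeros.

For $\psi=1$ the integrand is locally bounded on $\{u\ne0\}$. So the zero set is almost surely countable. Since it is convex and nonempty, it is a single point. ∎

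Write $\bar{\mathbb P}_z$ for the law of $(X,\epsilon)$ given $\bar z=z$. By (5), it is $\mathbb P_z$ reweighted by $\det\nabla\Phi(z)$.

At a polyhedral point, every curvature is $0$ or $\infty$. Let $S$ be the support of $W\theta$, and put
$$\mathcal S=W^{-1}\mathbb R^S,\qquad T=\{i:r_i=0\},\qquad B=P_{\mathbb R^T}X|_{\mathcal S}:\mathcal S\to\mathbb R^T.$$
With $a=b=1$, formula (4) equals $\det(B)^2$ if $|S|=|T|$, and zero otherwise. Together with (5), this proves Lemma 1. ∎

## B Intermediate Results for Theorem 1

Fix a polyhedral $z$ with $|S|=|T|=k$, and put $w=\theta-\theta^*$. Under $\mathbb P_z$, the matrix $X$ has density proportional to
$$\exp\big(-\tfrac n2\|X\|_F^2-\tfrac12\|r+Xw\|^2\big)\quad\text{on }\{X^\top u=s\}.\tag{6}$$

For a unit vector $e\in\mathcal S$, let $\nu_e\in\mathbb R^T$ be a unit normal to $B(\mathcal S\cap e^\perp)$, chosen as a function of $XP_e^\perp$. Define
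$$\omega_e=\langle\nu_e,Xe\rangle,\qquad\Gamma=P_u^\perp B^{-\top}.$$
Then $B^{-\top}e=\nu_e/\omega_e$. Also, $|\det B|$ is $|\omega_e|$ times a function of $XP_e^\perp$. So passing from $\mathbb P_z$ to $\bar{\mathbb P}_z$ reweights the conditional law of $\omega_e$ by $\omega_e^2$.

A standard Gaussian reweighted in this way has absolute value distributed as $\chi_3$. Recall that $\mathbb P(\chi_3\le t)\asymp t^3$ for $t\le1$.

The first lemma says that linear systems in the optimal basis remain hard after the solution has been revealed.

**Lemma 3.** Let $k\ge Q+m+4$, and let $\xi\sim N(0,I_n)$ be independent of $(X,\epsilon)$. A procedure receives $z,y,\xi$, makes $Q$ products, and returns $\hat x\in\mathbb R^d$. Then, for every $t>0$,
$$\bar{\mathbb P}_z\Big(\|\hat x-B^{-1}\xi_T\|\le t\sqrt{mn}\,(m/k)^{3/2}\Big)\le C\sqrt t.$$

*Proof.* Let $E=\mathcal S\cap\{\theta,\theta^*,s\}^\perp$. By (6), under $\mathbb P_z$ the map $X|_E:E\to u^\perp$ has independent $N(0,1/n)$ entries and is independent of $XP_E^\perp$. We give $XP_E^\perp$ to the procedure. It determines $y=X\theta+r$.

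**Step 1: fixed directions.** For a fixed unit $f\in E$, the preceding remarks show that under $\bar{\mathbb P}_z$,
$$\|\Gamma f\|\sim\sqrt n/\chi_3,\quad\text{independently of }XP_f^\perp.\tag{7}$$
If $f$ is uniform on the unit sphere of an $l$-dimensional space and $A$ is a linear map on that space, then
$$\mathbb E\|Af\|^2=\|A\|_F^2/l,\qquad\mathbb E\|Af\|^4\le3\|A\|_F^4/l^2.\tag{8}$$
Put $F=\|\Gamma|_E\|_F$. By Paley–Zygmund, a uniform unit $f\in E$ has $\|\Gamma f\|^2\ge F^2/(2k)$ with conditional probability at least $1/12$. Thus (7) gives
$$\bar{\mathbb P}_z(F\ge\Lambda)\le C(nk)^{3/2}\Lambda^{-3}\qquad(\Lambda>0).\tag{9}$$

Let $\sigma_2$ be the second largest singular value of $B^{-\top}$. As $\Lambda\to\infty$ with everything else fixed,
$$\bar{\mathbb P}_z\big(F\ge\Lambda,\ \sigma_2\ge\sqrt\Lambda\big)=o(\Lambda^{-3}).\tag{10}$$
To see this, note that $F\ge\Lambda$ forces $\|\Gamma f\|\ge\Lambda/\sqrt k$ for some $f$ in a fixed orthonormal basis of $E$. By Courant–Fischer, $\sigma_2\le1/\sigma_{\min}(B|_{\mathcal S\cap f^\perp})$. The right side is an almost surely finite function of $XP_f^\perp$, so (10) follows from the independence in (7).

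**Step 2: an unexplored direction.** After the procedure stops, choose an $m$-dimensional subspace of $E$ orthogonal to $\hat x$, to every vector multiplied by $X$, and to every answer $X^\top v$. This is possible because $\dim E\ge k-3$. Draw $e$ uniformly from its unit sphere.

Let $U$ be spanned by $u$ and the vectors multiplied by $X^\top$. Each answer is a linear function of $X$ chosen from earlier answers. Conditioning on the transcript is therefore conditioning on those linear equations. Under $\mathbb P_z$, given the transcript, $\xi$, $e$ and $XP_e^\perp$, it follows that $Xe\sim N(0,P_U^\perp/n)$. The mean vanishes because $e\perp X^\top U$.

Consequently, under $\bar{\mathbb P}_z$,
$$\chi:=\sqrt n\,|\omega_e|/\|P_U^\perp\nu_e\|$$
has law $\chi_3$ and is independent of $(\nu_e,\xi)$. Since $u\in U$,
$$\|\Gamma e\|\ge\sqrt n/\chi,\qquad|\omega_e|\le\chi/\sqrt n.\tag{11}$$

**Step 3: anti-concentration.** We claim that for $\alpha>0$,
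$$\bar{\mathbb P}_z\big(|\langle\nu_e,\xi\rangle|\le\alpha\big)\le C(k/m)^{3/2}\alpha.\tag{12}$$
The difficulty is that $e$ depends on $\xi$. By (11) and the independence of $\chi$, for large $\Lambda$,
$$c\,n^{3/2}\Lambda^{-3}\,\bar{\mathbb P}_z\big(|\langle\nu_e,\xi\rangle|\le\alpha\big)\le\bar{\mathbb P}_z\big(|\langle\nu_e,\xi\rangle|\le\alpha,\ \|\Gamma e\|\ge\Lambda\big).\tag{13}$$

Let $\nu_*$ be a top left singular vector of $B^{-\top}$. It depends only on $X$. If $\|\Gamma e\|\ge\Lambda$ and $\sigma_2<\sqrt\Lambda$, then $\nu_e$ is within $2/\sqrt\Lambda$ of $\pm\nu_*$. By (10), the right side of (13) is at most
$$\bar{\mathbb P}_z\big(|\langle\nu_*,\xi\rangle|\le\alpha+2\|\xi\|/\sqrt\Lambda,\ \|\Gamma e\|\ge\Lambda\big)+o(\Lambda^{-3}).$$
Integrate first over $e$, using (8), and then over $\xi$ given $X$. The last probability is at most
$$(\alpha+o(1))\,\bar{\mathbb E}_z\min\Big\{1,\frac{3F^4}{m^2\Lambda^4}\Big\}\le C(\alpha+o(1))\,(nk/m)^{3/2}\Lambda^{-3},$$
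where the inequality integrates the tail bound (9). Letting $\Lambda\to\infty$ in (13) proves (12).

**Step 4: the error.** Put $\Delta=B^{-1}\xi_T-\hat x$ and $Y=\sqrt m\,|\langle e,\Delta\rangle|/\|\Delta\|$, with $Y=0$ if $\Delta=0$. Then $\bar{\mathbb E}_zY^2\le1$. Since $e\perp\hat x$, we have $\langle\nu_e,\xi\rangle=\omega_e\langle e,\Delta\rangle$. On the event in the lemma, (11) gives
$$|\langle\nu_e,\xi\rangle|\le t(m/k)^{3/2}\chi Y.$$
Cauchy–Schwarz and Markov's inequality give $\bar{\mathbb P}_z(\chi Y>t^{-1/2})\le\sqrt{3t}$. Now apply (12) with $\alpha=\sqrt t\,(m/k)^{3/2}$. ∎

Next we show that a small change of $y$ rarely changes the basis. Fix $X$. A polyhedral solution with invertible $B$ defines a *cell*. It consists of all vectors $X\theta'+r'$ such that $W\theta'$ and $r'$ have the same signed supports as $W\theta$ and $r$.

For $y$ in this cell, $(s,u)$ stays optimal and the primal solution is $B^{-1}y_T$. There are finitely many cells. By Lemma 2, for almost every $X$ distinct cells overlap only in null sets.

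**Lemma 4.** In the setting of Theorem 1, let $\xi\sim N(0,I_n)$ be independent of $(X,y)$, and put $\iota=\sqrt\varepsilon/(n\sqrt K)$. Then
$$\mathbb P(\mathcal H\text{ holds and }y+\iota\xi\text{ is outside the cell of }y)\le C\varepsilon^{1/4}+Ce^{-cn}.$$

*Proof.* **Step 1: the inverse basis.** A union bound shows that w.h.p. $\|X|_{W^{-1}\mathbb R^S}\|\le C$ for all $|S|\le K$. Call this event $\mathcal E$.

By (6), for any unit $e\in\mathcal S$, the variance of $\omega_e$ under $\mathbb P_z$ given $XP_e^\perp$ is
$$\|P_u^\perp\nu_e\|^2/(n+\langle e,w\rangle^2).$$
After reweighting by $\omega_e^2$, the mean of $\omega_e^{-2}$ is at most the reciprocal of this variance. Summing over an orthonormal basis of $\mathcal S$ gives, on $\mathcal H$,
$$\bar{\mathbb E}_z\|\Gamma\|_F^2\le nk+\|w\|^2\le CnK.$$

On $\mathcal E$ we claim that $\|B^{-\top}e\|\le C(1+\|\Gamma e\|)$. If $k\le n/2$, this holds because $B^{-\top}e$ is supported on $T$, while $\|u_T\|^2\le k\le n-k=\|u_{T^c}\|^2$.

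If $k>n/2$, write $B^{-\top}e=\alpha u+\Gamma e$ and apply $P_{\mathcal S}X^\top$. This gives $\alpha P_{\mathcal S}s=e-P_{\mathcal S}X^\top\Gamma e$. Testing against $W^{-1}\operatorname{sign}(W\theta)$ shows that $\|P_{\mathcal S}s\|\ge c\sqrt k$. Since $\|u\|\le\sqrt n$, the claim follows. Hence
$$\mathbb E\big[\|B^{-1}\xi_T\|^2\,1_{\mathcal H\cap\mathcal E}\big]\le CnK.\tag{14}$$

**Step 2: shifting a cell into itself.** Fix $X$, $\xi$ and a cell $\mathcal C$. Put $\dot\theta=B^{-1}\xi_T$ and $\dot r=\xi-X\dot\theta$. Let $W\theta^\circ$ and $r^\circ$ have the entrywise magnitudes of $W\dot\theta$ and $\dot r$, with the signs of the cell. Then $v=X\theta^\circ+r^\circ$ satisfies
$$\mathcal C+\iota v\subseteq\mathcal C\cap(\mathcal C-\iota\xi).$$
Comparing Gaussian densities at $y$ and $y+\iota v$, we obtain
$$\begin{aligned}\mathbb P(y\in\mathcal C,\ y+\iota\xi\notin\mathcal C\mid X,\xi)&\le\mathbb P(y\in\mathcal C\mid X,\xi)-\mathbb P(y\in\mathcal C+\iota v\mid X,\xi)\\&\le\mathbb E\big[1_{y\in\mathcal C}\big(\iota\|v\|\|\epsilon\|+\tfrac12\iota^2\|v\|^2\big)\mid X,\xi\big].\end{aligned}$$
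Summed over the cells with $\|v\|\le\varepsilon^{-1/4}\sqrt{nK}$, these terms are at most $2\varepsilon^{1/4}$.

On $\mathcal H\cap\mathcal E$, the cell of $y$ has $\|v\|\le C(\|\dot\theta\|+\|\xi\|)$, because $W$ has bounded condition number. By (14) and Markov's inequality, the remaining cells contribute at most $C\varepsilon^{1/4}$. ∎

## C Proof of Theorem 1

Let $y'=y+\iota\xi$ as in Lemma 4. Say that the algorithm *succeeds* on a response vector if it reaches the accuracy in the theorem for that response. Let $\mathcal D$ be the event that $y$ and $y'$ lie in a common cell with $Q+m+4\le k\le K$. By Lemma 4, it suffices to bound
$$\mathbb P(\mathcal D,\ \text{success on }y).$$

The laws of $(X,y,\xi)$ and $(X,y',-\xi)$ differ in total variation by at most $\iota\,\mathbb E\|\xi\|\le\sqrt\varepsilon$. Up to this error, we may replace success on $y$ by success on $y'$.

Condition on the solution $\bar z=z$ for $y$. A procedure as in Lemma 3 can run the algorithm on $y'$ and return $\hat x=(\hat\theta-\theta)/\iota$. On $\mathcal D$, the solution for $y'$ is $\theta+\iota B^{-1}\xi_T$. In the normalized variables, success therefore implies
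$$\|\hat x-B^{-1}\xi_T\|\le\frac{C\varepsilon(m/K)^2}{\iota\sqrt n}\le C\sqrt\varepsilon\,\sqrt{mn}\,(m/k)^{3/2}.$$
By Lemma 3, this has conditional probability at most $C\varepsilon^{1/4}$. ∎

## D Intermediate Results for Theorem 2

We work under the assumptions of Theorem 2. Thus $\|W\|,\|W^{-1}\|\le C$ and $\|\theta^*\|\le C\sqrt n$. We use the following theorem (Gordon, 1988; Thrampoulidis et al., 2015).

**Gaussian min-max theorem.** Let $\mathsf Z,\mathsf g,\mathsf h$ have independent standard Gaussian entries. Let $v,u$ range over compact sets, and let $\psi$ be continuous. Put
$$A=\min_v\max_u\{u^\top\mathsf Zv+\psi(v,u)\},\qquad A'=\min_v\max_u\{\|v\|\langle\mathsf g,u\rangle+\|u\|\langle\mathsf h,v\rangle+\psi(v,u)\}.$$
Then $\mathbb P(A<t)\le2\mathbb P(A'\le t)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(A>t)\le2\mathbb P(A'\ge t)$.

We also use the elementary inequality
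$$|\langle x,v\rangle|\le t\|v\|_1+\|(|x|-t)_+\|\,\|v\|\qquad(t>0).\tag{15}$$
Taking $t=\zeta^{-1/2}$ shows that, in dimension at most $Cn$, the set
$$\mathcal K_\zeta=\{v:\|v\|\le C,\ \|v\|_1\le\zeta\sqrt n\}$$
has Gaussian width at most $C\sqrt{\zeta n}$. The same holds for its images under bounded linear maps.

Put $\tilde X=[X,\epsilon/\sqrt n]$ and $\tilde w=(\theta^*-\theta,\sqrt n)$, so that $y-X\theta=\tilde X\tilde w$.

**Lemma 5.** W.h.p., $\bar z$ belongs to
$$\mathcal M_0=\{z\in\mathcal M:\ \|\theta\|,\|r\|\le C\sqrt n,\ \ \|u\|\ge c\sqrt n,\ \ L(r)+R(\theta)\ge cn\}.$$

*Proof.* Write any $v\in\mathbb R^{d+1}$ as $t(\theta^*,\sqrt n)-(\theta,0)$. Then $|t|\le\|v\|/\sqrt n$ and $\|\theta\|\le C\|v\|$. Apply (15) to $W\theta$ with a large constant threshold $C_0$. W.h.p., for all $v$,
$$|\langle\mathsf h,v\rangle|\le C_0R(\theta)+0.2\sqrt n\,\|v\|.\tag{16}$$

Now apply the min-max theorem to $\min_{\|v\|=1}\{L(\tilde Xv)+C_0R(\theta)\}$. In the auxiliary problem take $u=\operatorname{sign}(\mathsf g)$, and use $\|\mathsf g\|_1\ge0.7n$. By homogeneity, w.h.p.
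$$L(y-X\theta)+C_0R(\theta)\ge\tfrac13\sqrt n\,\|\tilde w\|\qquad\text{for all }\theta.\tag{17}$$
The optimal value is at most $L(y)\le Cn$ and equals $\langle\bar u,y\rangle$. Together with $\|\tilde X\|\le C$, this gives all the stated bounds. ∎

For $z\in\mathcal M_0$, define $\tilde s=(s,s_0)$ by requiring $\langle\tilde s,\tilde w\rangle=\langle u,r\rangle$. Then $\|\tilde s\|\le C\sqrt n$. Under $\mathbb P_z$,
$$\tilde X=\frac{r\tilde w^\top}{\|\tilde w\|^2}+\frac{u\tilde s^\top P_{\tilde w}^\perp}{\|u\|^2}+P_u^\perp ZP_{\tilde w}^\perp,\tag{18}$$
where $Z$ has independent $N(0,1/n)$ entries. The first two terms have bounded norm.

Fix $\gamma\in(0,1)$. For a pair $(x,q)$, define two subspaces:

- $V$ is spanned by the vectors $q_G$ with $|q|_G\ge1-\gamma$.
- $N$ consists of the vectors supported on blocks with $|x|_G\le\gamma$.

Call a block *borderline* if it meets both conditions. Let $V_L,N_L$ be these spaces for $(r,u)$. For $(W\theta,W^{-1}s)$, put $V_R=W^{-1}V$ and $N_R=WN$.

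The next lemma is where curvature enters.

**Lemma 6.** There are constants $\gamma,c_0>0$ such that w.h.p., if $\mathcal F^{\sf curv}\ge\delta\sigma$, then $\bar z$ satisfies
$$\dim V_R+\dim V_L\le n-c_0n,\qquad\dim N_R+\dim N_L\le d-c_0n,\qquad\operatorname{dist}(s,N_R)\ge c_0\sqrt n.\tag{19}$$

*Proof.* **Step 1: domination by Gaussian laws.** On $\mathcal M_0$, put
$$\tau=\|\tilde w\|/\sqrt n\in[1,C],\qquad\beta=\|u\|/\sqrt n\in[c,1],\qquad\mu=\langle u,r\rangle/(n\tau\beta)\in[-C,C].$$
Conditioning first on $\tilde X\tilde w$ gives
$$p(z)=\tau(2\pi\tau^2)^{-n/2}(2\pi\beta^2)^{-d/2}\exp\Big(-\frac{\|r\|^2}{2\tau^2}-\frac{\|\tilde s\|^2}{2\beta^2}+\frac{n\mu^2}2\Big).$$
The factor $\tau$ comes from projecting $\tilde w^\perp$ onto the first $d$ coordinates. With $h_0=s_0-a\sqrt n$, completing squares shows that the exponent equals
$$-\frac{\|g\|^2}{2\tau^2}-\frac{a^2\|h-\theta^*\|^2+h_0^2}{2\beta^2}+\frac n2\Big(\mu+\frac{b\beta}\tau-\frac{a\tau}\beta\Big)^2+nab.\tag{20}$$

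Next, every $k\times k$ minor in (4) satisfies
$$\mathbb E_z\det(X_{TS})^2\le Cn^2\,k!/n^k.\tag{21}$$
This is clear for $k\le1$. Otherwise, choose orthonormal bases of its row and column spaces in which all vectors but the first are orthogonal to $u$ and to $\theta-\theta^*$, respectively. By (18), the matrix takes the form $\left(\begin{smallmatrix}x&v^\top\\v'&A\end{smallmatrix}\right)$. Here $A$ has independent $N(0,1/n)$ entries and is independent of $(x,v,v')$, whose norms have bounded fourth moments.

Its determinant is $x\det A-v^\top\operatorname{adj}(A)v'$. Given $(x,v,v')$, the two terms have second moments $x^2(k-1)!/n^{k-1}$ and $\|v\|^2\|v'\|^2(k-2)!/n^{k-2}$. This proves (21).

Partition $\mathcal M_0$ into $O(n^3)$ boxes on which $(\tau,\beta,\mu)$ is within $1/n$ of a fixed value $(\tau_0,\beta_0,\mu_0)$. Because $D_k\,dh\,dg$ does not depend on $(a,b)$, we may choose these parameters separately for each box and each $k$. Choose them so that
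$$ab=(k+1)/n,\qquad a\tau_0/\beta_0-b\beta_0/\tau_0=\mu_0.$$
Then $a,b\le C$. They play the role of the Onsager coefficients in message passing (Bayati and Montanari, 2012).

Replacing $(\tau,\beta,\mu)$ by the fixed values changes $p(z)$ by a bounded factor. Also $e^kk!/(k+1)^k\le C\sqrt{k+1}$. So (4), (5), (20) and (21) give, for every measurable $\mathcal A\subseteq\mathcal M_0$,
$$\mathbb P(\bar z\in\mathcal A)\le n^C\max_{\text{box},\,k}\ \mathbb E_{h,g}\Big[1_{z\in\mathcal A\cap\text{box}}\ e^{-h_0^2/2}\sum_{|S|=k}\pi(S)\sum_{|T|=k}\rho(T)\Big].\tag{22}$$
Here $h\sim N(\theta^*,(\beta_0/a)^2I)$ and $g\sim N(0,\tau_0^2I)$ are independent. Fix a box and $k$. We may discard any set that contributes at most $Ce^{-cn}$ to this expectation.

**Step 2: $a\ge c$.** On $\mathcal M_0$,
$$cn\le\langle u,r\rangle+\langle s,\theta\rangle=a\langle h-\theta^*,\theta^*\rangle+h_0\sqrt n+a\big\langle\tilde w,(\theta^*,\sqrt n)\big\rangle.$$
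The first term on the right is centered Gaussian with variance at most $Cn$. The second is controlled by the weight $e^{-h_0^2/2}$. The third is at most $Can$. So we may assume $a\ge c$.

**Step 3: $R(\theta)\ge cn$ and $b\ge c$.** For a fixed $\theta_0$, consider
$$f(h)=d^{-1/2}\sum_j\big(|[W^{-1}(h-\theta_0)]_j|-\sqrt M/a\big)_+.$$
It is $C$-Lipschitz and has mean at least $c\sqrt n$, uniformly in $\theta_0$. Since $\|W^{-1}s\|_\infty\le\sqrt M$, we also have $f(h)\le C\|\theta-\theta_0\|$. Hence $\theta$ lies in a given ball of radius $c\sqrt n$ with probability at most $e^{-cn}$.

By (15) and Sudakov's inequality, $e^{C\zeta n}$ such balls cover $\{\|\theta\|\le C\sqrt n,\ R(\theta)\le\zeta n\}$. Taking $\zeta$ small, we may assume $R(\theta)\ge cn$.

We use the following observation twice. Suppose a family of blocks has $\sum n_G|x|_G\ge cn$ and $\sum n_G|x|_G^2\le Cn$. Then, for suitable constants, its blocks with $|x|_G\in[c',C']$ cover at least $c'n$ coordinates.

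Applied to $x=W\theta$, this proves the third bound in (19) for all small $\gamma$. Since the penalty blocks have bounded size, it also shows that at least $cn$ of them are active. So at least $cn$ of the $\pi_j$ equal one, and the weight in (22) vanishes unless $k\ge cn$. Thus we may assume $b\ge c$.

**Step 4: few borderline blocks.** Fix $\zeta>0$. The coordinates $(W\theta+W^{-1}s,\ r+u)$ are now uniformly bi-Lipschitz functions of $(h,g)$. On $\mathcal M_0$ they have norm at most $C\sqrt n$. There, their law is at most $C^n$ times the standard Gaussian law.

A borderline block has $|x+q|_G\in[1-\gamma,1+\gamma]$. At most $\zeta n/2$ blocks have size above $C/\zeta$. Under the standard Gaussian law, the other blocks meet this condition independently, each with probability at most some $p_\gamma$ that tends to zero with $\gamma$. So more than $\zeta n$ blocks are borderline with probability at most $C^n2^{n+d}p_\gamma^{\zeta n/2}$. For small $\gamma$ we may discard this event.

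**Step 5: counting dimensions.** The sums in (22) are point probabilities of sums of independent Bernoulli variables. By Hoeffding's inequality, we may assume
$$\Big|\sum_j\pi_j-\sum_i\rho_i\Big|\le\zeta n.$$

Apply the observation in Step 3 to the blocks of size at least two. If $\mathcal F^{\sf curv}\ge\delta\sigma$, it shows that at least $cn$ curvatures lie in $[c,C]$. Their values of $\pi_j$ or $\rho_i$ are bounded away from $0$ and $1$. They contribute at least $c_1n$ to each of the sums
$$\sum_j\pi_j+\sum_i(1-\rho_i)\le n+\zeta n,\qquad\sum_j(1-\pi_j)+\sum_i\rho_i\le d+\zeta n,$$
where $c_1$ does not depend on $\zeta$ or $\gamma$.

Each zero curvature contributes one to the first sum. The number $\dim V_R+\dim V_L$ is at most the number of zero curvatures plus the number of borderline blocks.

Each curvature of size at least $c/\gamma$ contributes at least $1-C\gamma$ to the second sum. The number $\dim N_R+\dim N_L$ is at most the number of these curvatures plus the number of borderline blocks. Therefore
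$$\dim V_R+\dim V_L\le n-c_1n+2\zeta n,\qquad\dim N_R+\dim N_L\le d-c_1n+2\zeta n+C\gamma n.$$
Choose $\zeta=c_1/8$ and then $\gamma$ small. ∎

We next record a deterministic growth property.

**Lemma 7.** Let $(x,q)$ and $(x',q')$ be subgradient pairs for a block norm on $\mathbb R^l$. Define $V,N$ from $(x,q)$, and put $I=\langle x'-x,q'-q\rangle$. For every $t>0$,
$$\operatorname{dist}(q'-q,N)^2\le\frac{2I}\gamma,\qquad\|P_V^\perp(x'-x)\|_1\le\frac{\sqrt{2ltI}}\gamma+\frac{\|x'\|\,\|x'-x\|}t.$$

*Proof.* We have $x_G=|x|_Gq_G$, and $\|q'_G\|\le\|q_G\|$ whenever $x_G\ne0$. The same holds with the pairs exchanged. Hence
$$I\ge\tfrac12\sum_G\big(|x|_G+|x'|_G\big)\|q'_G-q_G\|^2,$$
which gives the first bound.

For the second, note that $x\in V$ and
$$\|(P_V^\perp x')_G\|\le\gamma^{-1}|x'|_G\|q'_G-q_G\|.$$
If $|q|_G\ge1-\gamma$, this follows by subtracting $|x'|_Gq_G\in V$. Otherwise $\|q'_G-q_G\|\ge\gamma\sqrt{n_G}$ whenever $x'_G\ne0$.

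So the blocks with $|x'|_G\le t$ contribute squared norm at most $2tI/\gamma^2$. The other blocks cover at most $\|x'\|^2/t^2$ coordinates. Apply Cauchy–Schwarz to the two parts. ∎

These ingredients give a dimension-free error bound.

**Lemma 8.** Fix a large constant $C_1$. W.h.p., if $\mathcal F^{\sf curv}\ge\delta\sigma$, then every $z'\in\mathcal M$ with $\|\theta'\|\le C_1\sqrt n$ satisfies
$$\|(\theta'-\bar\theta,\ u'-\bar u)\|\le C\|\Phi(z')\|.\tag{23}$$

*Proof.* By Lemmas 5 and 6, it suffices to prove this under $\bar{\mathbb P}_z$, uniformly over $z\in\mathcal M_0$ satisfying (19). We first work under $\mathbb P_z$, where $\|X\|\le C$ w.h.p.

**Step 1: the dual condition.** W.h.p.,
$$\|v\|\le C\operatorname{dist}(X^\top v,N_R)\qquad\text{for all }v\in N_L.\tag{24}$$
Let $H$ be the orthogonal complement of $N_R+\operatorname{span}(s,\theta-\theta^*)$. By (18), $P_HX^\top v=P_{H\times\{0\}}Z^\top P_u^\perp v$. Since $\dim H\ge\dim N_L+c_0n-2$, this has norm at least $c\|P_u^\perp v\|$ on $N_L$ w.h.p.

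Write $v=\alpha u+P_u^\perp v$. Then
$$|\alpha|\operatorname{dist}(s,N_R)\le\operatorname{dist}(X^\top v,N_R)+C\|P_u^\perp v\|,$$
and the third bound in (19) gives (24).

**Step 2: the primal condition.** For a small constant $\zeta$, w.h.p. no unit vector $v$ satisfies
$$v\in V_R+W^{-1}\mathcal K_\zeta\qquad\text{and}\qquad Xv\in V_L+\mathcal K_\zeta.\tag{25}$$
Let $H'$ be the orthogonal complement of $V_L+\operatorname{span}(r,u)$. Put $\tilde v=P_{\tilde w}^\perp(v,0)$, so that $\|\tilde v\|\ge1/\tau$. By (18), the second condition in (25) implies
$$\max_{f\in H',\,\|f\|=1}\ \sqrt n\Big(\langle f,Z\tilde v\rangle-\max_{x\in\mathcal K_\zeta}\langle f,x\rangle\Big)\le0.$$

Minimize the left side over unit $v\in V_R+W^{-1}\mathcal K_\zeta$, and apply the min-max theorem. In the auxiliary problem choose $f=P_{H'}\mathsf g/\|P_{H'}\mathsf g\|$, and put $V^+=(V_R\times\{0\})+\mathbb R\tilde w$. The vector $P_{V^+}^\perp\tilde v$ lies in a bounded linear image of $\mathcal K_\zeta$. The width bound and concentration therefore show that w.h.p. the auxiliary objective is at least
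$$\|\tilde v\|\big(\|P_{H'}\mathsf g\|-\|P_{V^+}\mathsf h\|\big)-C\sqrt{\zeta n}.$$
Since $\dim H'\ge\dim V^++c_0n-3$, this exceeds $c\sqrt n$ w.h.p. when $\zeta$ is small. This excludes (25).

**Step 3: the error bound under $\mathbb P_z$.** Let $\Delta$ denote differences between $z'$ and $z$, and put $\varrho=\|(\Delta\theta,\Delta u)\|\le C\sqrt n$. Suppose that $\|\Phi(z')\|<\zeta_0\varrho$ for a small $\zeta_0$. Since
$$\Phi(z')=(\Delta s-X^\top\Delta u,\ \Delta r+X\Delta\theta),$$
we have $\|\Delta r\|,\|\Delta s\|\le C\varrho$ and
$$\langle\Delta\theta,\Delta s\rangle+\langle\Delta r,\Delta u\rangle\le\zeta_0\varrho^2.$$
Both inner products are nonnegative by monotonicity.

The first bound of Lemma 7 and (24) give $\|\Delta u\|\le C\sqrt{\zeta_0}\,\varrho$. Hence $\|\Delta\theta\|\ge\varrho/2$. The second bound, with $t=\zeta_0^{-1/3}$, shows that $v=\Delta\theta/\|\Delta\theta\|$ satisfies (25) once $C\zeta_0^{1/3}\le\zeta$. This contradiction proves (23).

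**Step 4: the determinant weight.** Let $\mathcal E$ be the event that (23) holds and $\|X\|\le C$. Take $a=b=1$. On $\mathcal E$, the differences $\Delta r$ and $\Delta s$ are also bounded by $C\|\Phi(z')\|$. So all singular values $\sigma_i$ of $\nabla\Phi(z)$ are at least a constant $c_2$. Put
$$\ell=\sum_i\log\max(\sigma_i,c_2).$$
Then $\det\nabla\Phi\le e^\ell$, with equality on $\mathcal E$.

By Mirsky's inequality, $\ell$ is $C\sqrt n$-Lipschitz in $X$ for the Frobenius norm. It is therefore $C$-Lipschitz in the standard Gaussian matrix $\sqrt nZ$. So $Y=e^{\ell-\mathbb E_z\ell}$ has $\mathbb E_zY\ge1$ and $\mathbb E_zY^2\le C$. Cauchy–Schwarz gives
$$\bar{\mathbb P}_z(\mathcal E^c)\le\frac{\mathbb E_z[Y1_{\mathcal E^c}]}{\mathbb E_z[Y1_{\mathcal E}]}\le C\sqrt{\mathbb P_z(\mathcal E^c)}\le Ce^{-cn}.\qquad∎$$

## E Proof of Theorem 2

We use the proximal-point form of Algorithm 1 (He and Yuan, 2012). In the original variables, put $A=X/\sqrt n$, $x=\sqrt n\,\theta/\sigma_y$ and $v=(x,u)$. Define
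$$\mathcal T(v)=\big(\lambda\sqrt n\,\partial\|x\|_{\mathcal J}-A^\top u,\ \ \mathcal N_{\mathcal U}(u)+Ax-y/\sigma_y\big),\qquad\Omega=\begin{pmatrix}I/\eta&A^\top\\A&I/\eta\end{pmatrix},$$
where $\mathcal N_{\mathcal U}$ is the normal cone. W.h.p., $\sigma_y\asymp\sigma$ and the eigenvalues of $\Omega$ lie in $[c,C]$.

The updates say that $\Omega(v^{(t)}-v^{(t+1)})\in\mathcal T(v^{(t+1)})$. Since $\mathcal T$ is monotone and $0\in\mathcal T(\bar v)$,
$$\|v^{(t+1)}-\bar v\|_\Omega^2\le\|v^{(t)}-\bar v\|_\Omega^2-\|v^{(t+1)}-v^{(t)}\|_\Omega^2.$$
By Lemma 5, all iterates therefore have norm at most $C\sqrt n$.

Every element of $\mathcal T(v^{(t+1)})$ equals $\operatorname{diag}(\Sigma^{1/2},(\sigma/\sigma_y)I)\,\Phi(z')$ for a point $z'\in\mathcal M$ representing $v^{(t+1)}$. Lemma 8 now gives
$$\|v^{(t+1)}-\bar v\|_\Omega\le C\|v^{(t+1)}-v^{(t)}\|_\Omega.$$
So the distance to $\bar v$ contracts by a constant factor at each iteration. Rescaling gives (2). ∎

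## F Proofs of Theorem 3 and Corollary 1

We return to the normalization of Appendix A, with one loss block. Here it is convenient to divide the objective by $\lambda\sqrt n$. Put $\beta=1/(\lambda\sqrt n)$, $R=\|\Sigma^{-1/2}\cdot\|_{\mathcal J}$ and
$$\mathcal V(\beta)=\min_\theta\big\{\beta\sqrt n\,\|y-X\theta\|+R(\theta)\big\}.$$
The dual variable now ranges over $\|u\|\le\beta\sqrt n$, and it lies on the boundary whenever $\bar r\ne0$.

**Part 1: the ends of the path.** Dual feasibility gives $\|X^\top u\|\le C\sqrt n$. Since $d\ge(1+1/M)n$, w.h.p. this implies $\|u\|\le C\sqrt n$. So $\bar r=0$ w.h.p. when $\beta$ is at least a constant $\beta_1$.

By (17), every interpolator has $R(\theta)\ge cn$, while $\mathcal V(\beta)\le C\beta n$. So $\bar r\ne0$ w.h.p. when $\beta$ is at most a small constant.

**Part 2: an auxiliary value.** For a large constant $D$ and $\beta\in[0,4\beta_1]$, let
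$$f(\theta)=\sqrt n\,\|\tilde w\|+\langle\mathsf h,\tilde w\rangle,\qquad\psi(\beta)=\min_{\|\theta\|\le D\sqrt n}\{\beta f(\theta)+R(\theta)\}.$$
On this ball, $f$ is $c$-strongly convex and has a $1$-Lipschitz gradient. The function $\psi$ is concave, and $\psi'(\beta)=f(\theta_\beta)$ for $\beta>0$, where $\theta_\beta$ is the minimizer. By (16), w.h.p. $f+C_0R\ge\frac12\sqrt n\,\|\tilde w\|$ everywhere.

Suppose $|\psi'|\le\zeta n$ at two points $0<\beta<\beta'$, with $\zeta$ small. Since $\psi\le Cn$, both minimizers have $R\asymp n$, and they are interior if $D$ is large. Their optimality conditions give
$$\big\langle\nabla f(\theta_{\beta'})-\nabla f(\theta_\beta),\theta_\beta\big\rangle\ge(1/\beta-1/\beta')R(\theta_\beta).$$
Hence $\|\theta_\beta-\theta_{\beta'}\|\ge c(\beta'-\beta)\sqrt n$. Adding the two minimality inequalities and using strong convexity gives
$$2\zeta n\ge f(\theta_\beta)-f(\theta_{\beta'})\ge c\|\theta_\beta-\theta_{\beta'}\|^2.$$
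So $\beta'-\beta\le C\sqrt\zeta$. By concavity, $\psi$ falls at least $cn$ below its maximum at any fixed distance from its maximizer.

Gaussian concentration and a finite grid show that $\sup_\beta|\psi-\mathbb E\psi|\le\zeta n$ w.h.p., for each fixed $\zeta>0$. Let $\beta_c$ maximize $\mathbb E\psi$. It follows that, for each fixed $\gamma'>0$,
$$\mathbb E\psi(\beta)\le\mathbb E\psi(\beta_c)-c(\gamma')\,n\qquad\text{when }|\beta-\beta_c|\ge\gamma'.\tag{26}$$

**Part 3: the threshold.** By (17), the minimizers defining $\mathcal V$ lie w.h.p. in the ball of radius $D\sqrt n$. The convex min-max theorem gives, w.h.p. for each fixed $\zeta$,
$$\Big|\mathcal V(\beta)-\max_{\beta'\le\beta}\mathbb E\psi(\beta')\Big|\le\zeta n.$$
The number $\sqrt n\,\|\bar r\|$ is a supergradient of $\mathcal V$ at $\beta$. So (26) gives $\|\bar r\|\ge c\sqrt n$ w.h.p. when $\beta\le\beta_c-\gamma'$.

Now let $\beta\ge\beta_c+\gamma'$. If $\bar r\ne0$, then
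$$\mathcal V(\beta)=\max_{\|u\|=\beta\sqrt n}\ \min_{\|\theta\|\le D\sqrt n}\{u^\top\tilde X\tilde w+R(\theta)\}.$$
Apply the first part of the min-max theorem to the negative of the right side. W.h.p. the right side is at most $\mathbb E\psi(\beta)+\zeta n$. For small $\zeta$ this contradicts (26), so $\bar r=0$ w.h.p.

Part 1 now shows that $c\le\beta_c\le2\beta_1$. Set $\lambda_c=1/(\beta_c\sqrt n)$.

**Part 4: proof of Theorem 3.** In case (I), Part 3 gives $\mathcal F^{\sf curv}\ge c\sigma$ w.h.p., and Theorem 2 applies.

In case (II), the solution at $\lambda_1=(1-\gamma)\lambda_c$ interpolates w.h.p. It is then also the solution at the smaller value $\lambda$. It is polyhedral, has $n$ nonzero entries by Lemma 1, and has estimation error at most $C\sigma$ by Lemma 5. Apply Theorem 1 at $\lambda_1$ with a larger $M$, $K=n$ and $m=n-Q-4$. ∎

**Part 5: proof of Corollary 1.** By Part 1, the solution of (1) at $\lambda=1/(\beta_1\sqrt n)$ interpolates w.h.p. It is then the unique basis pursuit solution. For singleton blocks, Theorem 1 applies as in Part 4. If all blocks have size at least two, then $\mathcal F^{\sf curv}=\mathcal F(\bar\theta)\ge c\sigma$ w.h.p. by Lemma 5, and Theorem 2 applies. ∎
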